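# The Prior Mean Sets the Low-Degree Threshold of Fully Shuffled Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a random $R\times M$ signal $X$ from $Y=UAX+W$, where $A$ is an $N\times R$ Gaussian matrix, the noise level is fixed, and $U$ is a uniformly random permutation. The entries of $X$ are independent and sub-Gaussian, with about $k\ge R^{\Omega(1)}$ nonzeros per column, and $k\lesssim N\lesssim k\log R$. The columns fall into boundedly many large classes of equal law, and $\mathbb EX$ has rank $r$, with nonzero singular values of the largest possible order. We show that, up to polylogarithmic factors, the critical number of measurement vectors is
$$M_*=R\,k^{-r/(r+2)}.$$
Above $M_*$, a polynomial-time algorithm recovers $U$ exactly, so that $X$ can be estimated asymptotically as well as from labeled data. Between about $R/k$ and $M_*$, exhaustive search recovers almost all of $U$, but no low-degree polynomial estimator of $U$ or $X$ does asymptotically better than ignoring the data. For an i.i.d. prior with $N$ and $k$ proportional to $R$, the threshold is $R^{2/3}$ if the prior has a nonzero mean and $R$ if it is centered.

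## I. Introduction

### A. Background and motivation

A known matrix $A\in\mathbb R^{N\times R}$ senses the $M$ columns of a signal $X\in\mathbb R^{R\times M}$, and the measurements arrive in an unknown order:
$$Y=UAX+W. \tag{1}$$
Here $U$ is a uniformly random permutation matrix and $W$ is Gaussian noise. The entries of $X$ are independent, with the sparse prior
$$x_{hj}\sim(1-p)\,\delta_0+p\,q_{hj}. \tag{2}$$
Akrout, Mezghani and Bellili [1] posed this problem as *unlabeled compressed sensing* with multiple measurement vectors (MMV). They proposed a message passing algorithm, derived a non-rigorous state evolution for proportional dimensions, and observed phase transitions numerically.

Their work raises a basic question. When every row is shuffled, how many measurement vectors does an efficient decoder need, and which feature of the prior determines that number?

We answer this question up to logarithmic factors, with the converse proved for low-degree estimators. The deciding feature is the rank of the prior mean. Write $k=pR$.

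- *Centered signals*, such as the Bernoulli–Gaussian signals simulated in [1], have threshold $R$.
- *Signals with a nonzero mean*, such as intensities or on–off activity patterns, have threshold $R/k^{1/3}$. This is $R^{2/3}$ at a fixed sparsity ratio.
- *Signals from $r$ populations* with well-separated, linearly independent means have threshold $R^{2/(r+2)}$ at a fixed sparsity ratio.

Neither the fixed noise level nor any other feature of the light-tailed amplitude laws changes these exponents.

### B. Related work

*1) Single measurement vector.* Uniqueness without noise was established in [2], and statistical thresholds with noise in [3], [4]. Lattice reduction solves the noiseless problem when $N>R$ [5]. For sparse signals, the efficient estimator of [6] requires that few rows be permuted.

*2) Multiple measurement vectors.* Additional vectors lower the signal-to-noise ratio needed for recovery [7]. Table I lists representative efficient methods. Niu, Schramm and Xu [11] handle full shuffling at a sufficiently large constant correlation when $X$ is a square orthogonal matrix. Huang, Jiao, Li and Li [12] treat every constant correlation in a closely related geometric model. We know of no earlier polynomial-time guarantee for (1) with full shuffling, fixed noise, polynomially related dimensions and $M\le R^{1-\varepsilon}$.

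**Table I. Efficient methods for multiple measurement vectors**

| Paper | Method | Restriction |
|---|---|---|
| [8] | Sorting leverage scores | No noise, $\operatorname{rank}A\le\operatorname{rank}X$ |
| [9] | One-step correlation | Many rows are not shuffled |
| [10] | Graph matching | Shuffling within known blocks |
| [11] | Tree counts | $M=R$, orthogonal $X$, high enough correlation |
| This work | Pooled matching | (A1)–(A3) below, $M\ge M_*(\log R)^C$ |

The closest lower bound is due to Li [13]. For a Haar-distributed signal, polynomials of degree $D$ cannot detect dependence between $A$ and $Y$ when $D^4=o(R/M)$. This points to a barrier at $M\approx R$. We show that this barrier depends on the prior. Our converse treats estimation directly, because detection is easy once the prior has a large mean.

*3) Techniques.* Sorting by a coarse statistic and then comparing signatures goes back to random graph isomorphism [14]. Vertex attributes are known to permit efficient graph matching at vanishing correlation [15]. Summing rows within known blocks is used in [10], and our score resembles that of [9]. The converse starts from the cumulant inequality of Schramm and Wein [16] and conditions on the permutation as in [17]. It also uses Gaussian smoothing over a lattice [18] and classical Wick products [19].

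### C. Contributions

Under the assumptions of Section II-A:

- We give a polynomial-time algorithm that recovers $U$ exactly from $M_*$ vectors, up to logarithmic factors, at every fixed noise level. It needs no seeds or known blocks, and it allows $N\ll R$.
- We prove a matching low-degree lower bound for estimating both $U$ and $X$. It holds separately for every admissible prior, including discrete and sublinearly sparse ones.
- We show that this barrier is computational: exhaustive search succeeds with polynomially fewer vectors.

### Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Limits are taken as $R\to\infty$. Constants $c,C$ depend only on the fixed parameters $K,\sigma$ below.

We write $\xi\prec\zeta$ if $|\xi|\le(\log R)^C\zeta$ outside an event of probability $R^{-\omega(1)}$. All such bounds below are uniform in their indices, so polynomially many hold simultaneously.

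### D. Outline

Section II states the main result. Section III presents and analyzes the algorithm. Section IV proves the lower bound, and Section V concludes. Two proofs are given in the appendices.

## II. The threshold of unlabeled compressed sensing

### A. Assumptions

Let $A=G/\sqrt k$, where $G$ has i.i.d. standard normal entries and rows $g_n^\top$. This scaling keeps the signal-to-noise ratio of order one. The entries of $W$ are i.i.d. $\mathcal N(0,\sigma^2)$ for a fixed $\sigma>0$. The matrices $U,G,X,W$ are independent. With $U_{in}=\mathbf 1\{\pi(i)=n\}$, the rows of $Y$ are
$$y_i=X^\top g_{\pi(i)}/\sqrt k+w_i .$$
The prior and $\sigma$ are known. For some fixed $K$, we assume the following.

**(A1)** $R^{1/K}\le k\le R$, $\quad k/K\le N\le Kk\log R$, $\quad (R/k)\log R\le M\le R^K$.

**(A2)** In (2), $\int\exp(x^2/K^2)\,dq_{hj}(x)\le2$ and $\operatorname{Var}(x_{hj})\ge p/K$.

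**(A3)** The columns form $J\le K$ classes, each of size at least $M/K$, and $q_{hj}$ depends on $j$ only through its class. The matrix $\bar X=\mathbb EX$ has rank $r\ge0$, and its nonzero singular values are at least $p\sqrt{RM}/K$.

For example, suppose that all $q_{hj}$ equal one fixed sub-Gaussian law $q$ of positive variance. Then (A2) and (A3) hold with $J=1$. The rank is $r=0$ if $q$ is centered and $r=1$ otherwise.

Let the columns of $Q\in\mathbb R^{M\times J}$ be the unit-norm class indicators. Define
$$P=I-QQ^\top,\qquad Z=XP=(X-\bar X)P,\qquad \mathcal E_0=\mathbb E\|X-\bar X\|_F^2\asymp kM .$$
Ignoring the data gives squared error $\mathcal E_0$ for $X$ and $N-1$ for $U$.

### B. Low-degree estimators

Let $\mathcal F_D$ be the set of polynomials of degree at most $D$ in the entries of $Y$ whose coefficients are arbitrary measurable functions of $(A,YQ)$. This contains all ordinary polynomials of degree $D$ in $(A,Y)$. It also permits unlimited computation on the sensing matrix and on the class averages of each row of $Y$. We need the larger class because our algorithm bins these averages.

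### C. Main result

**Theorem 1.** *Assume (A1)–(A3) and let $M_*=Rk^{-r/(r+2)}$. There is a constant $C=C(K,\sigma)$ such that the following hold.*

*(a) If $M\ge M_*(\log R)^C$, then Algorithm 1 runs in polynomial time and returns $\pi$ with probability $1-o(1)$.*

*(b) If $D\ge1$ and $M\le M_*/(D\log R)^C$, then uniformly over all $\hat U,\hat X$ with entries in $\mathcal F_D$,*
$$\mathbb E\|\hat U-U\|_F^2\ge(1-o(1))N,\qquad \mathbb E\|\hat X-X\|_F^2\ge(1-o(1))\,\mathcal E_0 .$$

*(c) If $r\ge1$ and $M\ge M_*R^\varepsilon$ for a fixed $\varepsilon>0$, then for some constant $D$ there is $\hat U$ with entries in $\mathcal F_D$ such that $\mathbb E\|\hat U-U\|_F^2=o(N)$.*

*(d) If $(R/k)(\log R)^C\le M\le R$, then the permutation matrix $\hat U$ maximizing $\|A^\top\hat U^\top YP\|_F$ satisfies $\mathbb E\|\hat U-U\|_F^2=o(N)$.*

In particular, if $M\le M_*R^{-\varepsilon}$, then (b) excludes all degrees up to a positive power of $R$.

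**Corollary 1.** *Under the hypothesis of (a), any estimator of $X$ from the labeled data $(A,AX+W)$ yields an estimator from $(A,Y)$ with polynomial additional cost and additional risk $o(\mathcal E_0)$. In particular, the labeled and unlabeled Bayes risks differ by $o(\mathcal E_0)$.*

*Proof.* Reorder $Y$ by Algorithm 1, apply the given estimator, and project onto the ball $\{X':\|X'-\bar X\|_F^2\le2\mathcal E_0\}$. Since $\|X-\bar X\|_F^2/\mathcal E_0\to1$ in $L^2$, with probability $1-o(1)$ the ball contains $X$ and the order is correct. On this event the projection cannot increase the error. The complement contributes $o(\mathcal E_0)$ by Cauchy–Schwarz. ∎

The formula for $M_*$ has a simple heuristic explanation. Averaging a row of $Y$ reveals $r$ coordinates of the matching row of $G$ to accuracy $(pM)^{-1/2}$. This sorts the rows into $L\approx(pM)^{r/2}$ groups. The sum over a group does not depend on its internal order, so it acts as one labeled measurement. These $L$ measurements explain a fraction $L/R$ of the variance of each column. The $M$ columns together can therefore identify a row once $LM/R\gtrsim1$, that is, once $M\gtrsim M_*$.

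### D. Preliminary estimates

Since $|\bar X_{hj}|\le Kp$, the singular value decomposition of $\bar X$ has the form
$$\bar X=p\sqrt{RM}\,E\Theta F^\top,\qquad K^{-1}I_r\preceq\Theta\preceq KI_r,\qquad F=QQ^\top F. \tag{3}$$
Solving (3) for $E$ shows that each row of $E$ has norm at most $K^2/\sqrt R$.

For a standard Gaussian vector $\xi$, the Hanson–Wright inequality [20] gives
$$\Pr\{|\xi^\top H\xi-\operatorname{tr}H|>C(\|H\|_F\sqrt x+\|H\|x)\}\le2\exp(-x). \tag{4}$$
In particular, $\xi^\top H\xi-\operatorname{tr}H\prec\|H\|_F$.

**Lemma 1.** *(i) For all $h,j$, we have $x_{hj}\prec1$ and $\sum_j|x_{hj}|\prec pM$. Every entry of $(X-\bar X)Q$ is $\prec\sqrt p$.*

*(ii) $\|Z\|^2\prec k(1+M/R)$ and $\|Z\|_F^2-\mathcal E_0\prec k+\sqrt{kM}$.*

*Proof.* Truncating the entries at $\log R$ changes $X$ with probability $R^{-\omega(1)}$ and changes its first two moments by $R^{-\omega(1)}$. The first four absolute moments of each entry are $O(p)$, and $pM\ge1$. The scalar Bernstein inequality gives (i) and $\|X-\bar X\|_F^2-\mathcal E_0\prec\sqrt{kM}$. The matrix Bernstein inequality [20] gives $\|X-\bar X\|^2\prec p(R+M)$. Finally, $\|Z\|_F^2=\|X-\bar X\|_F^2-\|(X-\bar X)Q\|_F^2$. ∎

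## III. The pooled matching algorithm

Each row of $G$ receives a key $s_n$, and each row of $Y$ a key $t_i$. The keys lie in dimension $\bar r=\max(r,1)$. For $r\ge1$, set
$$s_n=E^\top g_n,\qquad t_i=(pM)^{-1/2}\Theta^{-1}F^\top y_i. \tag{5}$$
For an i.i.d. prior, these are rescaled row averages. For $r=0$, let $\Gamma=\mathbb E[XX^\top]/k$ and set
$$s_n=\frac{g_n^\top\Gamma g_n-\operatorname{tr}\Gamma}{\sqrt2\,\|\Gamma\|_F},\qquad t_i=\frac{\|y_i\|^2-M\sigma^2-\operatorname{tr}\Gamma}{\sqrt2\,\|\Gamma\|_F}. \tag{6}$$

Put $\lambda=M/M_*$ and $\vartheta=\min(\lambda,k)^{-1/4}$. Let $\nu=\lceil k^{1/(r+2)}\rceil$ if $r\ge1$, and $\nu=\lceil1/\vartheta\rceil$ if $r=0$. Divide each of the two windows
$$\Omega_+=[1,2)\times[0,1)^{\bar r-1},\qquad\Omega_-=-\Omega_+$$
into $L=\nu^{\bar r}$ cubes of side $1/\nu$.

> **Algorithm 1 (pooled matching).**
>
> 1. Compute the keys. For each cube $b$, form $I_b=\{n:s_n\in b\}$ and $\hat I_b=\{i:t_i\in b\}$.
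> 2. Form the pooled matrices
> $$\Phi_\pm=\sum_{b\subset\Omega_\pm}\Big(\sum_{n\in I_b}g_n\Big)\Big(\sum_{i\in\hat I_b}Py_i\Big)^{\!\top}.$$
> 3. For each $i$, use $\Phi=\Phi_-$ if the first coordinate of $t_i$ is nonnegative, and $\Phi=\Phi_+$ otherwise.
> 4. Call $n$ a candidate for $i$ if $\|s_n-t_i\|\le1/2$. Return as $\hat\pi(i)$ a candidate maximizing $\psi(i,n)=g_n^\top\Phi y_i$, or any index if there is none.

Keeping $\Phi_\pm$ in factored form, the cost is $O(NL(N+R+M))$ arithmetic operations. This is $O(N^{7/3})$ when $r=1$, $N\asymp R$ and $M\le R$.

We now prove Theorem 1(a) and (c). By symmetry, assume that $\pi$ is the identity. Condition on an $X$ satisfying Lemma 1, so that the pairs $(g_n,y_n)$ are i.i.d. Put $n_0=N/L$ and $\beta=1+M/R$. The choice of $\nu$ gives
$$n_0\ge R^c,\qquad \frac{\beta R}{LM}=\frac R{LM}+\frac1L\le2\vartheta,\qquad\frac{\beta n_0}M\prec\vartheta. \tag{7}$$
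We take the constant in Theorem 1 so large that every bound $\prec\sqrt\vartheta$ below is $o(1)$, and $\|Z\|_F^2=(1+o(1))\mathcal E_0$.

### A. Accuracy of the keys

We claim that
$$\|t_i-s_i\|\prec\vartheta/\nu. \tag{8}$$

For $r\ge1$,
$$t_i-s_i=(pM)^{-1/2}\Theta^{-1}F^\top\big((X-\bar X)^\top g_i/\sqrt k+w_i\big).$$
Lemma 1 gives $\|(X-\bar X)F\|_F\prec\sqrt k$, so $\|t_i-s_i\|\prec(pM)^{-1/2}$. Since $pM=\lambda k^{2/(r+2)}$, this proves (8).

For $r=0$, the matrix $\Gamma$ is diagonal with entries of order $M/R$. Let $\Xi=XX^\top/k-\Gamma$. By independence,
$$\mathbb E\big[\|\Xi\|_F^2+(\operatorname{tr}\Xi)^2\big]\le C(R^2Mp^2+RMp)/k^2\le CM .$$
At the cost of probability $o(1)$, we may thus also assume that $\|\Xi\|_F+|\operatorname{tr}\Xi|\le\sqrt M\log R$. By (4),
$$\|y_i\|^2-M\sigma^2-g_i^\top\Gamma g_i=g_i^\top\Xi g_i+\tfrac2{\sqrt k}\,g_i^\top Xw_i+\|w_i\|^2-M\sigma^2\prec\sqrt M .$$
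As $\|\Gamma\|_F\asymp M/\sqrt R$, we obtain $t_i-s_i\prec\lambda^{-1/2}\le\vartheta^2$, which proves (8).

For $r\ge1$, the keys $s_n$ are standard Gaussian. For $r=0$, the Berry–Esseen theorem shows that their interval probabilities are Gaussian up to $O(R^{-1/2})$, while $\nu\le2R^{1/4}$. In both cases:

- each window has probability of order one;
- a cube enlarged by the distance in (8) has probability $O(1/L)$;
- the points within that distance of some cube boundary have total probability $o(1)$.

Let $N_\pm=\#\{n:s_n\in\Omega_\pm\}$. By (8) and the Chernoff bound, with probability $1-R^{-\omega(1)}$,
$$|I_b|,|\hat I_b|\le Cn_0,\qquad \sum_{b\subset\Omega_\pm}|I_b\cap\hat I_b|=(1-o(1))N_\pm\asymp N. \tag{9}$$

### B. The pooled matrices

The groups depend on the data, so we control all possible groups at once. For fixed sets $I,\hat I$ of size at most $Cn_0$, put
$$z_I=\sum_{n\in I}Z^\top g_n/\sqrt k,\qquad \tilde y_{\hat I}=\sum_{i\in\hat I}Py_i .$$
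Both are linear images of the standard Gaussian vector $(G,W/\sigma)$. The two maps have squared operator norm $\prec n_0\beta$ and squared Frobenius norm $O(n_0M)$.

Apply (4) with $x=n_0\log^2R$, and take a union bound over the $\exp(O(n_0\log R))$ pairs of sets. By (7), simultaneously for all pairs,
$$\langle z_I,\tilde y_{\hat I}\rangle-|I\cap\hat I|\,\frac{\|Z\|_F^2}k\prec n_0\sqrt{\beta Mn_0}+\beta n_0^2\prec\sqrt\vartheta\,n_0M,$$
and similarly $\|\tilde y_{\hat I}\|^2\prec n_0M$. Summing over the cubes and using (9),
$$\theta_\pm:=\langle\Phi_\pm,Z\rangle/\sqrt k=(1+o(1))N_\pm\mathcal E_0/k\asymp NM. \tag{10}$$
The sets $I_b$ are disjoint and $\|G\|\prec\sqrt R$. Hence
$$\|\Phi_\pm\|_F\le\sqrt{Cn_0}\,\|G\|\Big(\sum_b\|\tilde y_{\hat I_b}\|^2\Big)^{1/2}\prec N\sqrt{RM/L}. \tag{11}$$

### C. Separation of the scores

Fix $i$ and $n$, possibly equal. Let $\Phi'_\pm$ be the pooled matrices obtained after deleting rows $i$ and $n$ from both $G$ and $Y$. They are independent of $(g_i,g_n,w_i)$ and satisfy $\Phi'_\pm P=\Phi'_\pm$. By (4),
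$$g_n^\top\Phi'_\pm y_i-\mathbf 1\{n=i\}\,\langle\Phi'_\pm,Z\rangle/\sqrt k\prec\sqrt\beta\,\|\Phi'_\pm\|_F .$$

Suppose that $n$ is a candidate for $i$. By (8), none of $s_i,t_i,s_n,t_n$ lies in the window used for $i$. The deletion therefore does not change the pooled matrix of that window. Combining (7), (10) and (11), we obtain
$$\psi(i,n)-\theta_\pm\mathbf 1\{n=i\}\prec\sqrt\vartheta\,NM \tag{12}$$
for all candidate pairs, with the sign of the window used. The index $i$ is itself a candidate, so it is the unique maximizer. This proves Theorem 1(a).

For (c), define
$$\hat U_{in}=\mathbf 1\{n\text{ is a candidate for }i\}\,\Big(\frac{k\,\psi(i,n)}{N_\pm\mathcal E_0}\Big)^{D/2},$$
with value zero if $N_\pm=0$. For $r\ge1$ the keys $t_i$ depend only on $YQ$, so $\hat U_{in}\in\mathcal F_D$ for even $D$. Now $\vartheta$ is at most a negative power of $R$. By (10) and (12), a large constant $D$ makes the diagonal entries $1+o(1)$ and all other entries at most $R^{-2}$ in absolute value. The exceptional event has probability $R^{-\omega(1)}$ and the fourth moments are polynomially bounded, so it contributes $o(1)$. ∎

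## IV. Low-degree analysis

Throughout this section and Appendix A, $\Lambda$ denotes $(D\log R)^C$, where $C$ may increase from line to line. All cumulants have order $\ell\le2D+2$, so factors such as $\ell^\ell$ and the number of partitions of $\ell$ objects are at most $\Lambda^\ell$.

### A. Background on cumulants

The joint cumulant is
$$\kappa(\xi_1,\dots,\xi_m)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\mathbb E\prod_{\alpha\in B}\xi_\alpha, \tag{13}$$
where $\mathcal P$ runs over the partitions of $[m]$. It vanishes if the variables split into two independent groups. We use five further facts.

**(F1) Normalization.** Let $\varphi(t)$ be a formal power series with constant term one, such that $\log\varphi$ has no term $t_1\cdots t_m$. Then (13) remains true when each moment is replaced by the coefficient of $\prod_{\alpha\in B}t_\alpha$ in $\mathbb E\exp(\sum t_\alpha\xi_\alpha)/\varphi(t)$. This follows by taking logarithms.

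**(F2) Total cumulance** [21]. The cumulant $\kappa(\xi_1,\dots,\xi_m)$ is the sum, over partitions $\mathcal P$, of the joint cumulant of the conditional cumulants $\kappa(\xi_\alpha,\alpha\in B\mid\pi)$, $B\in\mathcal P$.

**(F3) Gaussian diagrams** [22]. A joint cumulant of products of jointly Gaussian variables is a sum over those partitions of the factors into singletons and pairs that connect all the products. A singleton contributes its mean and a pair its covariance.

**(F4) Hypercontractivity** [23]. A Gaussian polynomial $f$ of degree $\ell$ satisfies $\|f\|_{L^s}\le s^{\ell/2}\|f\|_{L^2}$ for $s\ge2$.

**(F5) The Schramm–Wein inequality** [16, Theorem 2.2 and Fact 1.1]. Let $(x,S)$ be a bounded random scalar and matrix. Let $W^\sharp$ be independent of them, with i.i.d. $\mathcal N(0,\sigma^2)$ entries. Every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E\big(f(S+W^\sharp)-x\big)^2\ge\mathbb Ex^2-\sum_{d=0}^D\frac1{d!\,\sigma^{2d}}\sum_{i_1,j_1,\dots,i_d,j_d}\kappa(x,S_{i_1j_1},\dots,S_{i_dj_d})^2 .$$
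In [16], $x$ is a function of $S$. The general case follows because replacing $x$ by $\mathbb E[x\mid S]$ changes neither $\mathbb E[xf]$ nor these cumulants.

### B. Reduction to shuffling within cells

We give the estimator additional information in two steps.

*1) The values of the signal.* For each row of $X$ and each class, reveal the multiset of entries in that segment. Call this information $\mathcal M$. It determines $XQ$. Given $\mathcal M$, the segments of $Z$ are independent uniform rearrangements of lists with sum zero.

Call $\mathcal M$ *good* if the bounds of Lemma 1(i) hold. The following lemma is proved in Appendix A.

**Lemma 2.** *Given a good $\mathcal M$, for each $\ell\le D+1$ there are numbers $\omega(j_1,\dots,j_\ell)\ge0$ such that, for all $h$,*
$$|\kappa(Z_{hj_1},\dots,Z_{hj_\ell})|\le p\,\omega(j_1,\dots,j_\ell),\qquad\sum_{j_1,\dots,j_\ell}\omega(j_1,\dots,j_\ell)^2\le\Lambda^\ell M .$$

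*2) Discrete labels.* Put $H=XQ/\sqrt p$. Then
$$T:=YQ=UGH/\sqrt R+WQ .$$
Let $\tau_n$ be row $\pi^{-1}(n)$ of $T$. Given $\mathcal M$, the pairs $(g_n,\tau_n)$ are i.i.d. and independent of $(\pi,Z,WP)$. One such pair can be generated as
$$u=H^\top g/\sqrt R+\xi,\qquad\tau=u+\xi',$$
with independent $\xi,\xi'\sim\mathcal N(0,\sigma^2I_J/2)$. Thus $u\sim\mathcal N(0,\Sigma)$, where $\Sigma=H^\top H/R+\sigma^2I/2$, and the density of the pair is
$$f(g,\tau)=\int f(u)f(g\mid u)f(\tau\mid u)\,du. \tag{14}$$
The integrand equals $f(g,\tau)$ times a Gaussian density in $u$ with covariance $\sigma^2I/4$.

Let $\mathcal L=(\sigma/\log R)\mathbb Z^J$. By Poisson summation, uniformly over all $\mu$ and all $\Sigma'\succeq\sigma^2I/4$,
$$(\sigma/\log R)^J\sum_{u\in\mathcal L}\mathcal N(u;\mu,\Sigma')=1+O(\exp(-\log^2R)). \tag{15}$$

Now modify the model. Draw each *label* $u_n$ from $\mathcal L$ with probability proportional to $f(u)$. Then draw $g_n$ and $\tau_n$ independently from their conditional laws in (14). Apply (15) to the integrand of (14) and to the normalizing constant. It follows that the density of all $N$ pairs changes by a factor $1+o(1)$, uniformly. The expectation of any nonnegative loss changes by at most that factor. It therefore suffices to work in the modified model.

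Reveal both sequences $(u_n)_n$ and $(u_{\pi(i)})_i$, and let $\mathcal H$ consist of these together with $\mathcal M$. Rows with the same label form a *cell*. Let $\bar L$ be the number of nonempty cells and $N_i$ the size of the cell of row $i$ of $Y$.

Given $\mathcal H$, the variables $G,T,\pi,Z,WP$ are independent, and $\pi$ is uniform among label-preserving bijections. The rows $g_n$ are independent Gaussians with means $H\Sigma^{-1}u_n/\sqrt R$ and covariance $I-H\Sigma^{-1}H^\top/R$.

Call $\mathcal H$ good if $\mathcal M$ is good and $\|\Sigma^{-1/2}u_n\|\le\log R$ for all $n$. By (15), $\mathbb E\exp(\|\Sigma^{-1/2}u_n\|^2/4)\le C$. Hence $\mathcal H$ is good with probability $1-R^{-\omega(1)}$.

**Lemma 3.** *Given a good $\mathcal H$,*
$$|\mathbb Eg_{nh}|\le\frac\Lambda{\sqrt R},\qquad|\operatorname{Cov}(g_{nh},g_{nh'})-\delta_{hh'}|\le\frac\Lambda R,\qquad\bar L\le\Lambda(pM)^{r/2}. \tag{16}$$

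*Proof.* Write $H=\bar H+\Delta$, where $\bar H=\bar XQ/\sqrt p$. The entries of $\Delta$ are bounded by $\Lambda$.

If $x^\top\Sigma x=1$, then $\|x\|\le\sqrt2/\sigma$ and $\|Hx\|\le\sqrt R$. Hence $\|\bar Hx\|\le\Lambda\sqrt R$. Since $\bar Hx$ lies in the range of $E$, the row bound following (3) shows that its entries are bounded by $\Lambda$. The same then holds for $Hx$. Thus every row of $H\Sigma^{-1/2}$ has norm at most $\Lambda$, which gives the first two bounds.

The matrix $\bar H/\sqrt R$ has rank $r$ and norm at most $K\sqrt{pM}$. The ellipsoid $\|\Sigma^{-1/2}u\|\le\log R$ therefore has $r$ semi-axes of length at most $\Lambda\sqrt{pM}$, and the others have length at most $\Lambda$. All of them exceed the diameter of a lattice cube. Comparing volumes bounds the number of lattice points it contains. ∎

Fix a good $\mathcal H$ from now on. Since $M\le M_*$,
$$\eta:=\frac{pM\bar L}k\le\Lambda\,\frac{(pM)^{1+r/2}}k=\Lambda\Big(\frac M{M_*}\Big)^{1+r/2}\le\Lambda\,\frac M{M_*}. \tag{17}$$
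We take the constant in Theorem 1 large enough that $\eta\le1$.

### C. A second-moment bound

Adjoin an unobserved row $0$ in a cell of its own. Set $\pi(0)=0$ and $N_0=1$, and let $g_0$ be an independent standard Gaussian vector. Write $\mathbb E_G$ for expectation over all the rows $g_n$, given $\mathcal H$.

A *block variable* is an expression
$$V^\pi=p\,k^{-\ell/2}\sum_{h=1}^Rc_h\prod_{\alpha=1}^{\ell}g_{\pi(i_\alpha),h},\qquad\ell\ge2,\quad|c_h|\le1. \tag{18}$$
Its $\ell$ factors are called *legs*. The indices $i_\alpha$ may repeat.

For a family $\mathcal V$ of block variables, let $m(\mathcal V)$ be its size, $\ell(\mathcal V)$ its total number of legs, and $I(\mathcal V)$ its set of row indices. Join two indices if they occur in a common member. Let $\operatorname{rk}(\mathcal V)$ be the number of edges in a spanning forest of this graph, and put
$$e(\mathcal V)=\max\{m(\mathcal V),\ \operatorname{rk}(\mathcal V),\ \ell(\mathcal V)/3\}.$$
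The function $e$ is subadditive when a family is split into subfamilies.

The formal series $\varphi(t)=\mathbb E_G\exp(\sum_Vt_VV^\pi)$ does not depend on $\pi$, because the rows in a cell are i.i.d. Define the Wick product $[\mathcal V]^\pi$ as the coefficient of $\prod_Vt_V$ in $\exp(\sum_Vt_VV^\pi)/\varphi(t)$.

**Lemma 4.** *Let $\pi,\pi'$ be independent uniform label-preserving bijections. If $\ell(\mathcal V)\le D+1$, then*
$$\mathbb E_{\pi,\pi'}\Big|\mathbb E_G\big([\mathcal V]^\pi[\mathcal V]^{\pi'}\big)\Big|\le\Lambda^{\ell(\mathcal V)}\,p^{m(\mathcal V)}\,k^{-e(\mathcal V)}\prod_{i\in I(\mathcal V)}N_i^{-1}. \tag{19}$$

*Proof.* Fix $\pi,\pi'$ and write $I=I(\mathcal V)$. Call a row of $G$ *private* if it belongs to exactly one of $\pi(I)$ and $\pi'(I)$. Each of the two copies has the same number $\zeta$ of private rows.

Let $\Psi(t,t')$ be the joint cumulant generating series of the two copies under $\mathbb E_G$. The expectation in (19) is the multilinear coefficient of
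$$\exp\big(\Psi(t,t')-\Psi(t,0)-\Psi(0,t')\big).$$
It is therefore a sum of products of cumulants, over partitions of the two copies into *clusters that each meet both copies*.

Consider one cluster, with parts $\mathcal C_1,\mathcal C_2$ in the two copies. For $s=1,2$, let $\mathcal C_s$ have $m_s$ members and $\ell_s$ legs. Suppose that it touches $v_s$ rows, of which $\zeta_s$ are private. Let $a_s$ of these private rows carry exactly one leg of $\mathcal C_s$.

*The size of a cluster cumulant.* Expand the cumulant by (F3) and apply (16). The $a_1+a_2$ lone legs must be singletons, and each contributes at most $\Lambda/\sqrt R$. Split each covariance into its Kronecker delta and a remainder bounded by $\Lambda/R$.

Suppose that $w$ pairs use the remainder. Since the diagram is connected, the Kronecker deltas leave at most $w+1$ free indices $h$. Summing over them gives at most $R^{w+1}(\Lambda/R)^w$. The cumulant is thus bounded in absolute value by
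$$\Lambda^{\ell_1+\ell_2}\,p^{m_1+m_2}\,k^{-(\ell_1+\ell_2)/2}\,R^{1-(a_1+a_2)/2}.$$
Using $pR=k\le R$ and $m_1,m_2\ge1$, this is at most
$$\prod_{s=1}^2\Lambda^{\ell_s}\,p^{m_s/2}\,k^{-(\ell_s+a_s-1)/2}. \tag{20}$$

*The exponent of $k$.* The cumulant vanishes unless the two parts share a row, so we may assume $v_s\ge\zeta_s+1$. Counting legs gives $\ell_s+a_s\ge v_s+\zeta_s$. Hence the integer $y=\ell_s+a_s-1-\zeta_s$ satisfies
$$y\ge v_s-1\ge\max\{\operatorname{rk}(\mathcal C_s),\zeta_s\}.$$
It follows that $2y\ge y+\zeta_s\ge\ell_s-1$. Every member has at least two legs, so
$$y\ge\lfloor\ell_s/2\rfloor\ge\max\{m_s,\ell_s/3\}.$$
We have shown that $\ell_s+a_s-1\ge\zeta_s+e(\mathcal C_s)$.

Multiply (20) over the clusters and sum over the partitions. Every private row occurs in some cluster and $e$ is subadditive. Therefore
$$\Big|\mathbb E_G\big([\mathcal V]^\pi[\mathcal V]^{\pi'}\big)\Big|\le\Lambda^{\ell(\mathcal V)}\,p^{m(\mathcal V)}\,k^{-e(\mathcal V)-\zeta}.$$

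*The average over permutations.* For $I'\subseteq I$, sampling without replacement gives
$$\Pr\{\pi(I')\subseteq\pi'(I)\}\le\prod_{i\in I'}|I|/N_i .$$
Summing over the possible sets $I'$ of indices whose images are not private,
$$\mathbb E\,k^{-\zeta}\le\prod_{i\in I}\Big(\frac1k+\frac{|I|}{N_i}\Big)\le\Lambda^{|I|}\prod_{i\in I}N_i^{-1},$$
because $N_i\le Kk\log R$. ∎

### D. Proof of Theorem 1(b)

Put $S_{ij}=k^{-1/2}\sum_hg_{\pi(i),h}Z_{hj}$ for $0\le i\le N$, and let $S$ denote the rows $1,\dots,N$. Let $W^\sharp=WP+W'QQ^\top$, where $W'$ is an independent copy of $W$. Then $W^\sharp$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries, and
$$Y=TQ^\top+(S+W^\sharp)P .$$
Given $(\mathcal H,G,T)$, every member of $\mathcal F_D$ is a polynomial of degree at most $D$ in $S+W^\sharp$.

We apply (F5), conditionally, to two kinds of targets.

- *Permutation.* Let $\gamma\in\mathbb R^N$ be an independent standard Gaussian vector, now included in $\mathbb E_G$. Estimate $x=\gamma_{\pi(i_0)}$ by $(\hat U\gamma)_{i_0}$. Averaged over $\gamma$ and summed over $i_0$, the squared error is $\|\hat U-U\|_F^2$.
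- *Signal.* Set $i_0=0$, and estimate $x=S_{0j_0}$ by $(g_0^\top\hat XP)_{j_0}/\sqrt k$. Averaged over $g_0$ and summed over $j_0$, the squared error is $\|\hat XP-Z\|_F^2/k\le\|\hat X-X\|_F^2/k$.

With cumulants taken over $(\pi,Z)$, define
$$\mathcal K_d(x)=\sum_{i_1,\dots,i_d\in[N]}\ \sum_{j_1,\dots,j_d\in[M]}\mathbb E_G\,\kappa(x,S_{i_1j_1},\dots,S_{i_dj_d})^2 .$$
We claim that, for $1\le d\le D$,
$$\mathcal K_d(\gamma_{\pi(i_0)})\le(\Lambda\eta^{1/3})^d,\qquad\sum_{j_0}\mathcal K_d(S_{0j_0})\le(\Lambda\eta^{1/3})^d. \tag{21}$$

*1) Integrating out the signal.* Apply (F2). The rows of $Z$ are independent and centered. Hence only partitions $\mathcal P$ of the $S$-entries into blocks of size at least two contribute. By Lemma 2, the conditional cumulant of a block $B$ is $\omega(j_B)$ times a block variable (18). Each $\mathcal P$ thus contributes
$$\kappa_{\mathcal V}\prod_{B\in\mathcal P}\omega(j_B).$$
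Here $\mathcal V$ is a family of $m=|\mathcal P|$ block variables with $d$ or $d+1$ legs. The factor $\kappa_{\mathcal V}$ is their joint cumulant over $\pi$, with $\gamma_{\pi(i_0)}$ as an additional argument in the permutation case.

*2) Normalizing.* The joint cumulant of these same arguments under $\mathbb E_G$ is zero, because the independent centered vector $\gamma$ or $g_0$ occurs in exactly one factor. So (F1) applies with their generating series under $\mathbb E_G$. It expresses $\kappa_{\mathcal V}$ through (13) in terms of the normalized moments
$$\mathbb E_\pi[\mathcal V']^\pi\qquad\text{and}\qquad\mathbb E_\pi\big(\gamma_{\pi(i_0)}[\mathcal V']^\pi\big),\qquad\mathcal V'\subseteq\mathcal V .$$
The second moment of either is bounded by the right side of (19) for $\mathcal V'$, read as $1$ if $\mathcal V'$ is empty. Indeed, the factor involving $\gamma$ only introduces $\mathbf 1\{\pi(i_0)=\pi'(i_0)\}$.

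Each term of (13) is a product of at most $d+1$ Gaussian polynomials, of total degree at most $d+1$. Hölder's inequality, (F4) and the subadditivity of $e$ give
$$\mathbb E_G\,\kappa_{\mathcal V}^2\le\Lambda^d\,p^m\,k^{-e(\mathcal V)}\prod_{i\in I(\mathcal V)}N_i^{-1}. \tag{22}$$
This bound is uniform in the column indices.

*3) Summing.* The restrictions of $\pi$ to different cells are independent. Thus $\kappa_{\mathcal V}=0$ unless $\mathcal V$ meets the cell of $i_0$ and connects all the cells that it meets. If it meets $s$ other cells, then $s\le\operatorname{rk}(\mathcal V)$. Consequently
$$e(\mathcal V)\ge e_s:=\max\{m,s,d/3\}.$$

For fixed $s$, the sum of $\prod_{i\in I(\mathcal V)}N_i^{-1}$ over the row indices is at most $\Lambda^d\bar L^s$. To see this, choose the $s$ cells, the equality pattern of the indices, and the cell of each distinct index. The weights $N_i^{-1}$ then sum to at most one for each index.

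The sum of $\prod_B\omega(j_B)^2$ over the column indices, including $j_0$ when present, is at most $\Lambda^dM^m$. Since $pM\ge1$, each pair $(\mathcal P,s)$ contributes at most
$$\Lambda^d(pM)^m\bar L^sk^{-e_s}\le\Lambda^d\eta^{e_s}\le\Lambda^d\eta^{d/3}.$$
Cauchy–Schwarz over the partitions now proves (21).

*4) Conclusion.* By (17), a large enough constant in Theorem 1 makes
$$\sum_{d\ge1}(\Lambda\eta^{1/3}/\sigma^2)^d=o(1).$$
The terms with $d=0$ vanish for the signal. For the permutation they sum to
$$\sum_{i_0=1}^N1/N_{i_0}=\bar L\le\eta k=o(N).$$
By (F5), for every good $\mathcal H$,
$$\mathbb E\big[\|\hat U-U\|_F^2\mid\mathcal H\big]\ge N-o(N),\qquad\mathbb E\big[\|\hat X-X\|_F^2\mid\mathcal H\big]\ge\|Z\|_F^2-o(k).$$
Here $\|Z\|_F$ is determined by $\mathcal M$. Finally, $\mathbb E\|Z\|_F^2=\mathcal E_0-O(k)=(1-o(1))\mathcal E_0$, since $M\to\infty$. Removing an event of probability $R^{-\omega(1)}$ changes this expectation by $o(1)$. This proves Theorem 1(b). ∎

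## V. Conclusion

Under (A1)–(A3), fully shuffled compressed sensing is solvable in polynomial time above $Rk^{-r/(r+2)}$ measurement vectors and resists low-degree estimation below that number, up to logarithmic factors. A nonzero prior mean lowers the exponent because it lets the decoder build labeled measurements out of shuffled ones.

The result has three limitations. First, the converse concerns $\mathcal F_D$, and so it is evidence of hardness for general polynomial-time algorithms, not a proof of it. Second, a polylogarithmic window around $M_*$ is left open. For centered priors this window contains the proportional regime of [1], whose algorithm we do not analyze. Third, heavy-tailed priors and strongly oversampled designs are not covered, and they may have different exponents.

## Appendix A: Proof of Lemma 2

The cumulant vanishes unless all the indices lie in one class. Consider one segment $(z_1,\dots,z_{M_0})$ of $Z$, where $M_0\ge M/K$. Since $\mathcal M$ is good, $|z_1|\le\Lambda$ and $\mathbb E|z_1|\le p\Lambda$. If all $\ell$ indices are equal, then (13) bounds the cumulant by $p\Lambda^\ell$.

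Suppose that there are $s\ge2$ distinct indices. Apply (F1), taking for $\varphi$ the generating series that the variables would have if distinct $z_j$ were independent. The normalized moment of a block $B$ is $\mathbb E\prod_j\chi_{a_j}(z_j)$. Here $a_j$ counts the occurrences of $j$ in $B$, and
$$\chi_a(z)=\partial_t^a\Big|_{t=0}\ \frac{\exp(tz)}{\mathbb E\exp(tz_1)} .$$
For $a\ge1$, each term of $\chi_a$ contains a positive power of $z$ or a moment of positive order. Hence
$$\mathbb E\chi_a(z_1)=0,\qquad|\chi_a(z_1)|\le\Lambda^a,\qquad\mathbb E|\chi_a(z_1)|\le p\Lambda^a .$$

Let $B$ involve $s'$ distinct indices. Its normalized moment is a sum over $s'$ distinct positions of the list, divided by
$$M_0(M_0-1)\cdots(M_0-s'+1)\ge(M_0/3)^{s'} .$$
Inclusion–exclusion writes that sum as a combination, over partitions of the $s'$ indices, of products of unrestricted sums. The coefficients have total absolute value $s'!$. A singleton part contributes zero, so at most $s'/2$ unrestricted sums occur in any nonzero term. Each is at most $M_0p$ times the corresponding power of $\Lambda$. The normalized moment is therefore at most $p\Lambda^{|B|}M_0^{-s'/2}$ in absolute value.

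The blocks in (13) together cover all $s$ indices, so the cumulant is bounded by $p\Lambda^\ell M_0^{-s/2}$. Take $\omega=\Lambda^\ell$ when $s=1$, $\omega=\Lambda^\ell M_0^{-s/2}$ when $s\ge2$, and $\omega=0$ for tuples that meet several classes. Each class contains at most $\ell^\ell M_0^s$ tuples with $s$ distinct indices. Hence $\sum\omega^2\le\Lambda^\ell M$. ∎

## Appendix B: Proof of Theorem 1(d)

Assume $U=I$ and condition on an $X$ satisfying Lemma 1. Then $\|Z\|^2/k\prec1$ and $\|Z\|_F^2/k\asymp M$. Put $\tilde Y=YP$ and $a=\mathbb E\|Py_1\|^2$. For a permutation matrix $\Pi$, let
$$f_\Pi=\big\langle GG^\top-RI,\ \Pi^\top(\tilde Y\tilde Y^\top-aI)\Pi\big\rangle .$$
This differs from $\|G^\top\Pi^\top\tilde Y\|_F^2$ by a quantity that does not depend on $\Pi$. Wick's formula gives
$$\mathbb Ef_\Pi=\frac{\|Z\|_F^2}k\big((\operatorname{tr}\Pi)^2+\operatorname{tr}\Pi^2\big),$$
and therefore
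$$\mathbb Ef_I-\mathbb Ef_\Pi\ge cMN(N-\operatorname{tr}\Pi). \tag{23}$$

Standard Gaussian matrix bounds [20] and an entrywise application of (4) give
$$\|G\|\prec\sqrt R,\qquad\|GG^\top-RI\|\prec\sqrt{NR},$$
$$\|\tilde Y\|_F\prec\sqrt{NM},\qquad\|\tilde Y\tilde Y^\top-aI\|_F\prec N\sqrt M .$$
Take two points $(G,\tilde Y)$ and $(G',\tilde Y')$ satisfying these bounds. The values of $f_\Pi$ at these points differ by at most
$$(\|G\|+\|G'\|)\,\|\tilde Y\tilde Y^\top-aI\|_F\,\|G-G'\|_F+\|G'G'^\top-RI\|\,(\|\tilde Y\|_F+\|\tilde Y'\|_F)\,\|\tilde Y-\tilde Y'\|_F .$$
Thus, on a single event of probability $1-R^{-\omega(1)}$, every $f_\Pi$ is a Lipschitz function of $(G,W/\sigma)$ with constant $\prec N\sqrt{RM}$.

Extend each $f_\Pi$ from this event to the whole space with the same constant. Its mean changes by $o(1)$, since all the second moments involved are polynomially bounded. Gaussian concentration and a union bound over the $N!$ permutations give
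$$\max_\Pi|f_\Pi-\mathbb Ef_\Pi|\prec N\sqrt{RMN}.$$
By (23), the maximizer satisfies
$$\frac{\|\hat U-I\|_F^2}{2N}=\frac{N-\operatorname{tr}\hat U}N\prec\sqrt{\frac R{MN}} .$$
This is $o(1)$ when $M\ge(R/k)(\log R)^C$ and $C$ is large enough. The left side is at most one, so its expectation also tends to zero. ∎
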